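\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rp}{R_{\mathrm{p}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\cG}{\mathcal{G}}

\title{Universally Attainable Strong Secrecy and Equivocation Rate in Continuous Transmission against Stationary Ergodic Eavesdroppers of Bounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We consider continuous transmission of independent uniform messages over finite-alphabet broadcast channels with confidential messages. We show that one sequence of codes, with no shared randomness, is reliable over memoryless channels and strongly secret against every stationary ergodic eavesdropper's channel whose capacity is below the dummy rate, whatever its memory. Strong secrecy means that the variational distance vanishes for each fixed channel. The resulting secrecy rate is optimal. If some output of the legitimate channel can occur under every input, then neither block codes nor codes with a positive error exponent have this property at a positive rate. If the eavesdropper's memory fades, however slowly, and capacity is replaced by a strong converse bound, then the universal exponents of Hayashi and Matsumoto for memoryless channels can be kept as well.
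\end{abstract}

\section{Introduction}\label{sec1}
In the broadcast channel with confidential messages (BCC) of Csisz\'ar and K\"orner \cite{ck78}, which extends Wyner's wiretap channel \cite{wyner}, Alice sends a common message to Bob and Eve and a secret message to Bob. Alice and Bob can measure the channel between them, but they cannot expect Eve to help them measure hers. A secrecy guarantee should therefore assume as little as possible about Eve's channel.

Hayashi and Matsumoto \cite{hm11} removed the need to know the transition probabilities. By combining a fixed hash function with the code of K\"orner and Sgarro \cite{ks80}, they obtained error exponents, an information exponent and an equivocation rate that hold for all discrete memoryless channels at once. This was extended in \cite{hm16}, and the exact random coding information exponent was found in \cite{ptm}. Strong secrecy is also known for compound \cite{bbs} and arbitrarily varying \cite{gcp} wiretap channels. These results prescribe the form of Eve's memory, and they use a union bound over types, channels or state sequences. Arbitrary memory is allowed in \cite{hayashi06,bl13}, but there the code is chosen for a given channel.

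When the memory is unknown as well, the order of choices is reversed. The channel may depend on the code, and it may compute a bit of the message from its input and pass it to Eve at almost no cost in capacity. A random seed sent through the channel, as in \cite{btv}, does not prevent this, because the channel reads the seed too. Cheraghchi, Didier and Shokrollahi \cite{cds} handle arbitrary leakage of a bounded number of bits, but they send the seed over a separate channel. For stationary sources, the fixed extractors in \cite{vkv,garivier} have an entropy deficiency of $o(n)$, which corresponds to weak secrecy.

In this paper we show that time invariance can replace a model of the memory. Alphabets are finite, messages are independent and uniform, Alice transmits without interruption, and secrecy is measured by the variational distance for each fixed channel. The results are the following.
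\begin{enumerate}
\item One sequence of codes is reliable for all memoryless channels that support its rates with a fixed margin, and strongly secret against all stationary ergodic channels whose capacity is below the dummy rate (Theorem \ref{thm:main}). If Bob's memoryless channel has capacity $C_B$ and Eve's has capacity at most $C_E$, the optimal universal secrecy rate is $[C_B-C_E]_+$ (Corollary \ref{cor:cap}).
\item Suppose that some output of Bob's channel can occur under every input. Then every reliable sequence of block codes of positive rate, including that of \cite{hm11}, is broken by a stationary ergodic channel of arbitrarily small capacity. So is every sequence of positive rate with a positive error exponent, if its latency is a bounded number of frames (Theorem \ref{thm:conv}).
\item The exponents of \cite{hm11} for memoryless channels are compatible with strong secrecy against all channels with fading memory whose strong converse bound is below the dummy rate. No speed of fading is required (Theorem \ref{thm:exp}).
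\end{enumerate}

The codes rest on two ideas. First, Alice delays her whole transmission by a private random amount and uses the delay as the seed of the hash function. Eve may learn the delay, but a time-invariant channel cannot react to it. Second, in Theorem \ref{thm:main} the law of the transmitted process is the same for all code lengths. A channel of finite capacity then cannot spend a positive rate on each of infinitely many lengths.

The tools have known ancestors. A delay provides only linearly many seeds. That the number of seeds need only be proportional to the entropy deficiency, and the sampling view of extractors that we use, are familiar from \cite{rt,zuck}. Our outer code is a time-invariant relative of the iterated code of Elias \cite{elias}, and error-free stationary codes for a known channel are due to Kieffer \cite{kieffer}.

Section \ref{sec2} gives the definitions and the tools. Section \ref{sec3} states and proves the three results, and Section \ref{sec4} lists what remains open.

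\section{Preliminary}\label{sec2}
\subsection{Stationary channels}
Logarithms are natural, and $h_2$ is the binary entropy function. A process written without an index is the whole two-sided sequence, and $T$ is the shift, $(Tx)_t=x_{t+1}$. The entropy rate is denoted by $h$. For jointly stationary finite-alphabet processes we use Pinsker's formula \cite{pinsker}
\begin{equation}
h(A|C):=h(A,C)-h(C)=H(A_0|A_{<0},C).\label{eq:pinsker}
\end{equation}
We also use the ergodic theorem, the ergodic decomposition, and the fact that $h$ is the average of the entropy rates of the ergodic components \cite{gray}.

\begin{definition}
A \emph{stationary channel} $\nu$ assigns measurably to each $x\in\mathcal{X}^{\mathbb{Z}}$ a law $\nu_x$ on $\mathcal{Z}^{\mathbb{Z}}$, in a way that commutes with $T$. It is \emph{ergodic} if $(X,Z)$ is ergodic for every stationary ergodic input $X$. Its capacity $C(\nu)$ is the supremum of $h(X)-h(X|Z)$ over stationary inputs.
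\end{definition}

These are the usual notions \cite{gray}. Any channel that applies a measurable time-invariant map to the input and to independent i.i.d.\ noise is ergodic.

\subsection{Broadcast channels with confidential messages in continuous transmission}
\begin{definition}\label{def:code}
A \emph{code} of frame length $N$ consists of the following.
\begin{itemize}
\item Secret messages $S_j$ and common messages $E_j$, $j\in\mathbb{Z}$, which are independent uniform bit strings.
\item A stochastic encoder producing $X$. The law of $(S,E,X)$ is invariant when the messages are shifted by one and $X$ by $N$, and $S_0$ is independent of $X_{\le0}$.
\item Bob's decoder, which estimates $(S_0,E_0)$ from $Y_{\le KN}$, and Eve's decoder, which estimates $E_0$ from $Z_{\le KN}$.
\end{itemize}
It is a \emph{block code} if each $X_{jN+1}^{jN+N}$ is generated from $(S_j,E_j)$ with fresh randomness. In a sequence of codes, $N\to\infty$, the integer latency $K$ is fixed, and the message rates converge to $\Rs$ and $\Rc$.
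\end{definition}

Everybody knows the code and the time origin, and no randomness is shared. For a random variable $S$ with $M$ possible values and a $\sigma$-field $\cG$, put
\[
\Delta(S|\cG)=\frac12\,\Ex\sum_s\Bigl|\Pr[S=s|\cG]-\frac1M\Bigr|.
\]
This quantity does not decrease when $\cG$ grows. We give Eve her entire output, all common messages and all earlier secret messages:
\begin{align*}
\Delta_N(\nu)&=\Delta(S_0|Z,E,S_{<0}),\\
R_e(\nu)&=\liminf_{N\to\infty}H(S_0|Z,E,S_{<0})/N.
\end{align*}
The sequence is \emph{strongly secret against $\nu$} if $\Delta_N(\nu)\to0$.

\subsection{Broadcast channels with degraded message sets}
Fix a distribution $Q$ on $\mathcal{U}\times\mathcal{V}$ with dyadic rational entries, a channel $\Xi:\mathcal{V}\to\mathcal{X}$, and rates $\Rc\ge0$ and $\Rp\ge\Rs>0$. We call $\Rp-\Rs$ the \emph{dummy rate}. For a memoryless channel $W:\mathcal{X}\to\mathcal{Y}\times\mathcal{Z}$, single-letter quantities refer to the chain $U\to V\to X\to YZ$ given by $Q$, $\Xi$ and $W$. For $\delta>0$, let $\mathcal{W}_\delta$ be the set of those $W$ with
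\begin{align*}
\Rc+\delta&\le\min[I(U;Y),I(U;Z)],\\
\Rp+\delta&\le I(V;Y|U).
\end{align*}
If there is no common message, $U$ is constant and the first condition is dropped.

\begin{theorem}[\cite{ks80}]\label{thm:ks}
Let $m\to\infty$ through powers of two, and let the common and private message sets have rates tending to $\Rc$ and $\Rp$. There are codewords $(u(e),v(b,e))$ of length $m$ and joint type $Q$, and decoders independent of $W$, whose maximum error probabilities over $W\circ\Xi$ are at most $e^{-m(F^{\mathcal{Y}}(W)-o(1))}$ for Bob and $e^{-m(F^{\mathcal{Z}}(W)-o(1))}$ for Eve, uniformly in $W$. The K\"orner--Sgarro exponents $F^{\mathcal{Y}}$ and $F^{\mathcal{Z}}$ are bounded away from zero on $\mathcal{W}_\delta$.
\end{theorem}

Without a common message, this is the usual universal coding theorem for Bob alone.

\subsection{Privacy amplification with linearly many hash functions}
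A map is \emph{balanced} if all values have preimages of the same size. The next proposition gives $n$ fixed hash functions that work for every posterior distribution within divergence $o(n)$ of a prescribed list.

\begin{proposition}\label{prop:pa}
Let $\log|\Omega_n|=O(n)$, let $M=M_n$ divide $|\Omega_n|$, and let $n^{-1}\log M_n\to R$. Let $\Pi_n$ be a set of at most $e^{n^2}$ distributions on $\Omega_n$. For all large $n$ there are balanced maps $f_0,\ldots,f_{n-1}:\Omega_n\to\{1,\ldots,M\}$ with the following properties.

(a) If $B$ is uniform on a set $A$ and its distribution is in $\Pi_n$, then for every $i$
\[
\log M-H(f_i(B))\le n^6\min\{1,M/|A|\}.
\]

(b) For each $n$ let $B$ be a random variable on $\Omega_n$, let $\cG$ be a $\sigma$-field, and put $p(b)=\Pr[B=b|\cG]$. Suppose that
\begin{equation}
\Pr[p(B)>e^{-nr}]\to0.\label{eq:A1}
\end{equation}
Suppose also that for every $\eta>0$ and all large $n$ there is a $\cG$-measurable $\pi\in\Pi_n$ with
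\begin{equation}
\Ex\log[p(B)/\pi(B)]\le\eta n.\label{eq:A2}
\end{equation}
Then $\liminf_n\min_iH(f_i(B)|\cG)/n\ge\min\{R,r\}$. If $r>R$, then
\[
\frac1n\sum_{i=0}^{n-1}\Delta(f_i(B)|\cG)\to0.
\]
\end{proposition}

\noindent\emph{Proof.}
A \emph{level set} is a set $\{b:e^{-u-1}<\pi(b)\le e^{-u}\}$ with $\pi\in\Pi_n$ and $u\in\{0,\ldots,n^2-1\}$. It has at most $e^{u+1}$ elements. A \emph{test} is a tuple $(\mathcal{T}_0,\ldots,\mathcal{T}_{n-1})$ of subsets of $\{1,\ldots,M\}$. Its score is
\[
\Phi(b)=\frac1n\sum_i\Bigl(\mathbf{1}[f_i(b)\in\mathcal{T}_i]-\frac{|\mathcal{T}_i|}{M}\Bigr).
\]
We first find maps such that, for all level sets $A$, all $i$ and $s$, all tests, and all $\epsilon\in\{1/n,2/n,\ldots,1\}$,
\begin{align}
\bigl||A\cap f_i^{-1}(s)|-a\bigr|&\le n^3\max\{1,\sqrt a\},\label{eq:bins}\\
|\{b\in A:\Phi(b)\ge\epsilon\}|&\le6|A|e^{-2\epsilon^2n}+nM+n^3,\label{eq:sampler}
\end{align}
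where $a=|A|/M$.

Choose the $f_i$ independently and uniformly among balanced maps. The number of points of a fixed set that $f_i$ sends into a fixed set is hypergeometric, so its moment generating function is at most the binomial one \cite{hoeffding}. By the Chernoff bound, each instance of (\ref{eq:bins}) fails with probability at most $2e^{-n^3/4}$.

Let $w$ be the least integer above the right side of (\ref{eq:sampler}). The sum of $n\Phi$ over $w$ given points is a sum of $n$ independent centered hypergeometric variables with $w$ draws each. By Hoeffding's bound it reaches $\epsilon nw$ with probability at most $e^{-2\epsilon^2nw}$. Thus each instance of (\ref{eq:sampler}) fails with probability at most
\[
\binom{|A|}{w}e^{-2\epsilon^2nw}\le(e/6)^w\le2^{-nM-n^3}.
\]
There are $2^{nM}$ tests and $e^{O(n^2)}$ choices of the other parameters. So the maps exist for large $n$.

In (a), $A$ is a level set. If $a\ge1$, then by (\ref{eq:bins}) the $\chi^2$ divergence of $f_i(B)$ from the uniform distribution is at most $n^6/a$, and it bounds the relative entropy. If $a<1$, we use $\log M\le n^6$.

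For (b), fix $0<\beta<1$ and take $\pi$ for $\eta=\beta^2$. Call $b$ \emph{good} if
\[
p(b)\le e^{-nr},\quad p(b)\le e^{\beta n}\pi(b),\quad\pi(b)>e^{-n^2}.
\]
The negative part of $\log[p(B)/\pi(B)]$ has mean at most one. By Markov's inequality, (\ref{eq:A1}) and $|\Omega_n|e^{\beta n-n^2}\to0$, the point $B$ is good with probability at least $1-\beta-o(1)$. A good point lies in one of the $n^2$ level sets $A$ of $\pi$, and there
\begin{equation}
p(b)\le\min\{e^{\beta n+1}/|A|,\ e^{-nr}\}.\label{eq:good}
\end{equation}

By (\ref{eq:bins}), $|A\cap f_i^{-1}(s)|\le2n^3(a+1)$. So the good points of $f_i^{-1}(s)$ have $p$-mass at most
\[
\zeta=2n^5(e^{\beta n+1}/M+e^{-nr}).
\]
Conditioning on whether $B$ is good gives
\[
H(f_i(B)|\cG)\ge\Pr[B\text{ is good}]\log(1/\zeta)-1.
\]
The first assertion follows as $\beta\to0$.

Next take the $\cG$-measurable test $\mathcal{T}_i=\{s:p(f_i^{-1}(s))>1/M\}$. Then the average of $\Delta(f_i(B)|\cG)$ equals $\Ex\Phi(B)$. Put $\epsilon=\lceil n\sqrt\beta\rceil/n$. By (\ref{eq:sampler}) and (\ref{eq:good}), the good points with $\Phi\ge\epsilon$ have $p$-mass at most
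\[
n^2\bigl[6e^{1-\beta n}+(nM+n^3)e^{-nr}\bigr],
\]
which vanishes if $r>R$. Since $\Phi\le1$, we get $\limsup\Ex\Phi(B)\le\sqrt\beta+\beta$, and $\beta$ is arbitrary.
\qed

\subsection{A time-invariant outer code}
We divide time into \emph{slots} $t\in\mathbb{Z}$. Let $\theta$ be a uniformly distributed $2$-adic integer, that is, a consistent choice of uniform residues modulo $2,4,8,\ldots$. A shift by one slot replaces $\theta$ by $\theta+1$. This map preserves the law of $\theta$ and is ergodic. We discard the null event $\theta\in\mathbb{Z}$.

\begin{proposition}\label{prop:outer}
Let $\kappa\ge10$ and $\gamma=2^{-19}\kappa^{-2}$, and let each slot carry data $y_t\in\{0,1\}^\kappa$. There are a marker bit, determined by $\theta$, and a check bit, determined by $(\theta,y_{<t})$, for each slot $t$, such that the assignment commutes with the shift and the following holds.

Suppose that a receiver has estimates of the data, marker and check bit of each slot. Suppose that, given $(\theta,y)$, these estimates are independent across slots and each is wrong with probability at most $\gamma$. Then the estimates with $t<0$ determine $\theta$ almost surely. Moreover, let $n$ be a power of two dividing $t_0+\theta$. Given $\theta$, the word $y_{t_0}^{t_0+n-1}$ is recovered from the estimates with $t<t_0+2n$, with an error probability that tends to zero as $n\to\infty$, uniformly in everything else.
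\end{proposition}

\noindent\emph{Proof.}
The \emph{level} of slot $t$ is the least $j\ge1$ such that $2^j$ does not divide $t+\theta$. The marker is the parity of the level.

Suppose that $\theta$ is known modulo $2^i$. The slots with $2^i\mid t+\theta$ form two classes modulo $2^{i+1}$. In one class all slots have level $i+1$, and in the other half of them have level $i+2$. In each class the errors have upper density at most $\gamma<1/4$ almost surely. So the observed marker frequencies identify the classes, and hence $\theta$ modulo $2^{i+1}$.

Let $a$ be the power of two in $[8\kappa,16\kappa)$. Put $a_j=4^ja$, $L_0=1$ and $L_j=a_jL_{j-1}$. A \emph{$j$-block} is an interval of $L_j$ slots whose first slot $t$ satisfies $L_j\mid t+\theta$. For $j\ge1$ it consists of $a_j$ sub-blocks, which are $(j-1)$-blocks. We regard their data as elements $w_i$ of the field of size $2^{\kappa L_{j-1}}\ge a_j$, and we fix distinct field elements $\alpha_i$.

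The \emph{check word} of the block consists of the four sums $\sum_i\alpha_i^rw_i$, $r=0,1,2,3$. By the Vandermonde determinant, it allows correction of two wrong sub-blocks. Each of its $4\kappa L_{j-1}$ bits is written $2^{j+1}$ times into the check bits of the level-$j$ slots of the next $j$-block. There are $L_j/2^j=2^jaL_{j-1}$ such slots, which is enough. Unused check bits are zero.

The receiver decodes the sub-blocks recursively, reads the check word by majority, and corrects. The result depends only on the block and its successor. Let $p_j$ be the worst error probability for a $j$-block. Among three wrong sub-blocks two are nonadjacent, and their errors are independent. Thus $p_0\le\gamma$ and
\[
p_j\le\tfrac12a_j^2p_{j-1}^2+L_j(4\gamma)^{2^j}.
\]

We claim that $p_j\le2^{-2^j}/a_{j+2}^2$. This holds for $j=0$, as $\gamma\le2^{-11}a^{-2}$. In the inductive step, the first term is at most half of the claimed bound because $a_{j+1}^2=a_ja_{j+2}$. So is the second, because
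\[
2L_ja_{j+2}^2=a^{j+2}2^{j^2+5j+9}\le(2^8a^2)^{2^j}\le(8\gamma)^{-2^j}.
\]
If $L_j\le n<L_{j+1}$, the required word consists of fewer than $a_{j+1}$ $j$-blocks. Its error probability is at most $2^{-2^j}$.
\qed

\section{Universal coding against eavesdroppers with memory}\label{sec3}
\subsection{Strong secrecy and equivocation rate for all stationary ergodic channels}
\begin{theorem}\label{thm:main}
Fix $Q$, $\Xi$, the rates and $\delta$ as above, with $\mathcal{W}_\delta$ nonempty. There is a sequence of codes of rates $(\Rs,\Rc)$ and latency $K=3$ with the following properties.

(i) The error probabilities tend to zero uniformly on $\mathcal{W}_\delta$.

(ii) For every stationary ergodic channel $\nu$ to Eve, with any finite output alphabet,
\begin{align}
&R_e(\nu)\ge\min\{\Rs,\Rp-I_\nu\},\label{eq:equiv}\\
&\Delta_N(\nu)\to0\quad\text{if }I_\nu<\Rp-\Rs,\label{eq:strong}
\end{align}
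where $I_\nu=I(V;Z|U)$ if $\nu$ is memoryless, and $I_\nu=C(\nu)$ otherwise.
\end{theorem}

\noindent\emph{Proof.}
\emph{The transmitted process.}
A slot consists of $\ell$ channel uses, where $\ell$ is a large fixed power of two. Slot $t$ occupies the times $t\ell+1,\ldots,t\ell+\ell$. It carries a private symbol $B_t\in\mathcal{B}$ of $\lceil\ell\Rp/\log2\rceil$ bits and a common symbol $A_t$ of $\lceil\ell\Rc/\log2\rceil$ bits. For the moment, let these symbols be uniform and independent of one another and of $\theta$.

We apply Proposition \ref{prop:outer} to both sequences, with the same $\theta$ and with the symbols padded to $\kappa=O(\ell)$ bits. Let $C_t$ consist of $A_t$, the marker and the check bit for $A$. In slot $t$ we use the code of Theorem \ref{thm:ks} of length $\ell$. Its common message is $C_t$, and its private message is $B_t$ together with the check bit for $B$. If there is no common message, the marker travels with the private one. The codeword passes through $\Xi$ to give the channel input.

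We choose $\ell$ so that the maximum error probabilities on $\mathcal{W}_\delta$ are below $2^{-19}\kappa^{-2}$. This is possible because they are exponentially small in $\ell$. Let $\mu$ be the law of $X$.

\emph{The codes.}
Let $n$ be a power of two, $N=n\ell$, and $M=2^{\lceil N\Rs/\log2\rceil}$. Let $\Pi_n$ consist of all Markov chains on $\Omega_n=\mathcal{B}^n$, not necessarily homogeneous, of order $\lfloor\log\log n\rfloor$ and with conditional probabilities that are multiples of $1/n$. Their number is $\exp(n(\log n)^{O(1)})$. Let $f_0,\ldots,f_{n-1}$ be given by Proposition \ref{prop:pa}.

Alice draws $\theta$ privately. The \emph{delay} $d\in\{0,\ldots,n-1\}$ is defined by $n\mid d+\theta$. Frame $j$ consists of the $n$ slots starting at $jn+d$. Its common symbols form $E_j$, and its private word is drawn uniformly from $f_d^{-1}(S_j)$.

As $f_d$ is balanced, $(\theta,A,B,X)$ has exactly the law described above, \emph{for every $n$}. By Proposition \ref{prop:outer}, applied conditionally on $\theta$ and both data sequences, the receivers find $d$ and their words. Bob then applies $f_d$. This proves (i).

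\emph{Ergodicity.}
The process $(\theta,A,B,X)$ is ergodic under the slot shift $\tau=T^\ell$, being a factor of the product of $\theta\mapsto\theta+1$ and an i.i.d.\ process. Over a channel in $\mathcal{W}_\delta$, Bob recovers $\theta$ and any given symbol with arbitrarily small error. Hence $(\theta,A,B)$ is almost surely a function of $X$. We show that $(X,Z)$, and therefore the whole joint process, is $\tau$-ergodic.

The laws $T^i\mu$, $0\le i<\ell$, are distinct. Otherwise $\sigma=T^{\ell/2}$ would preserve $\mu$. The function $g=(-1)^\theta$ of $X$ satisfies $g\circ\tau=-g$. So $g\cdot(g\circ\sigma)$ would be $\tau$-invariant, hence a constant $\pm1$, and this would give $g\circ\tau=g$.

Being $\tau$-ergodic, these laws are mutually singular. Take a $\tau$-invariant set $G$ with $\mu(G)=1$ and $\mu(T^iG)=0$ for $0<i<\ell$. Their average $\bar\mu$ is $T$-ergodic. If $F\subset\{X\in G\}$ is a $\tau$-invariant event of $(X,Z)$, then $\bigcup_iT^iF$ is $T$-invariant, and its probability under the input $\bar\mu$ equals $\Pr[F]$. Since $\nu$ is ergodic, $\Pr[F]\in\{0,1\}$.

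\emph{The entropy left to Eve.}
The sequence $C$ generates the same $\sigma$-field as $(\theta,A)$. Let $\cG_t=\sigma(B_{<t},C,Z)$ and
\[
h_*=H(B_0|\cG_0)=h(B|C,Z),
\]
with entropy rates taken per slot. The difference $\log|\mathcal{B}|-h_*$ is the rate of $I(B;Z|C)$. It is at most the rate of $I(B,C,X;Z)$. By (\ref{eq:pinsker}) the latter equals $h(X)-h(X|Z)$, as $(B,C)$ is a function of $X$. Replacing $\mu$ by $\bar\mu$ does not change entropy rates, so this is at most $\ell C(\nu)$.

If $\nu$ is memoryless, we write the same difference as $h(Z|C)-h(Z|B,C)$. All codewords have joint type $Q$, so $h(Z|C)\le\ell H(Z|U)$ by concavity, while $h(Z|B,C)=\ell H(Z|V)$. In both cases
\begin{equation}
h_*\ge\ell(\Rp-I_\nu).\label{eq:hstar}
\end{equation}

\emph{The delay as a seed.}
Let $P_0$ be the joint law conditioned on $d=0$. Since the channel is stationary, the process conditioned on $d=i$ and shifted by $i$ slots has law $P_0$. Give Eve $(B_{<d},C,Z)$, which determines $(d,Z,E,S_{<0})$. Writing $\mathbf{B}=B_0^{n-1}$, we obtain
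\begin{align}
\Delta_N(\nu)&\le\frac1n\sum_i\Delta_{P_0}(f_i(\mathbf{B})|\cG_0),\label{eq:seed1}\\
H(S_0|Z,E,S_{<0})&\ge\frac1n\sum_iH_{P_0}(f_i(\mathbf{B})|\cG_0).\label{eq:seed2}
\end{align}

It remains to verify (\ref{eq:A1}) and (\ref{eq:A2}) under $P_0$. Let $w_t=w_0\circ\tau^t$ be integrable. The law of $\sum_{t=0}^{n-1}w_t$ under $P_0$ is the unconditional law of $\sum_{t=d}^{d+n-1}w_t$. Since $0\le d<n$, the ergodic theorem gives
\begin{equation}
\frac1n\sum_{t=0}^{n-1}w_t\to\Ex w_0\quad\text{in $P_0$-probability}.\label{eq:lln}
\end{equation}
Moreover,
\begin{equation}
\Ex_{P_0}\sum_{t=0}^{n-1}w_t=\sum_{t=0}^{n-1}\Ex[w_0|\theta\equiv t\bmod n]=n\Ex w_0.\label{eq:mean}
\end{equation}

The event $d=0$ belongs to $\cG_0$. So the posterior of $\mathbf{B}$ under $P_0$ is $p(\mathbf{B})=\prod_{t=0}^{n-1}\Pr[B_t|\cG_t]$. By (\ref{eq:lln}) with $w_t=-\log\Pr[B_t|\cG_t]$, condition (\ref{eq:A1}) holds for every $r<h_*$.

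Given $\eta$, choose $k$ with $H(B_0|B_{-k}^{-1},C,Z)\le h_*+\eta/2$. The conditional law of $B_0$ given $(B_{-k}^{-1},C,Z)$ is a transition table that depends on $(C,Z)$. Mix it slightly with the uniform table and round. This gives a table $q_0$ whose entries are at least $e^{-\eta/2}$ times the original ones and have a fixed power of two as denominator. Put $q_t=q_0\circ\tau^t$ and
\[
\pi(b)=\prod_{t=0}^{n-1}q_t(b_t|b_{t-k}^{t-1}),\qquad b_t=B_t\text{ for }t<0.
\]
Then $\pi$ is $\cG_0$-measurable and lies in $\Pi_n$ for large $n$. By (\ref{eq:mean}) it satisfies (\ref{eq:A2}). Proposition \ref{prop:pa}(b) with $R=\ell\Rs$, together with (\ref{eq:hstar})--(\ref{eq:seed2}), proves (ii).
\qed

Dyadic distributions are dense. So, by the choice of the parameters, these codes approach every point of the secrecy capacity region \cite{ck78} of a given memoryless BCC. Their rate is also optimal for the class with memory.

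\begin{corollary}\label{cor:cap}
Let Bob's channel be memoryless with capacity $C_B$, and let there be no common message. Consider reliable sequences of codes that are strongly secret against every stationary ergodic channel with $C(\nu)\le C_E$. The supremum of their rates is $[C_B-C_E]_+$.
\end{corollary}

\noindent\emph{Proof.}
Achievability is Theorem \ref{thm:main} with $V=X$. For the converse, let $Z_t$ equal $Y_t$ with probability $\alpha$ and be erased otherwise, where $\alpha C_B=\min\{C_B,C_E\}$. This channel has capacity $\alpha C_B$. Take entropy rates per frame. Strong secrecy and (\ref{eq:pinsker}) give $h(S|Z)=N\Rs+o(N)$, and Fano's inequality gives $h(S|Y,Z)=o(N)$. Their difference is
\[
h(Y|Z)-h(Y|S,Z)\le h(Y|Z)-h(Y|X,Z),
\]
which is at most $N\max I(X;Y|Z)=N(1-\alpha)C_B$.
\qed

\subsection{Codes that cannot be universal}
The codes of Theorem \ref{thm:main} are not block codes, no error exponent is claimed for them, and Bob's channel is memoryless. We now show that there is an obstruction behind each of these three restrictions.

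Call Bob's memoryless channel \emph{noisy} if there are an output $y_0$ and $\omega>0$ with $W(y_0|x)\ge\omega$ for all $x$. The \emph{$(\epsilon,L)$-burst channel} cuts time into intervals of length $L$ with a uniform random offset. It erases each interval independently with probability $\epsilon$ and is noiseless elsewhere.

\begin{theorem}\label{thm:conv}
Consider any sequence of codes with $\Rs>0$.

(a) Suppose that they are block codes and that Bob's error probability over a noisy channel vanishes. For every integer $s\ge2$ there is a deterministic causal stationary channel $\nu$ with binary output, whose ones are always at least $s$ apart, such that $\limsup\Delta_N(\nu)=1$. This channel is ergodic and $C(\nu)\le h_2(1/s)$.

(b) Suppose that Bob's error probability over a noisy channel is at most $e^{-cN}$ for some $c>0$. Alternatively, suppose that for some $\epsilon>0$ and every $L$ it vanishes over the $(\epsilon,L)$-burst channel, where the decoder may depend on $L$. Then there are stationary ergodic channels $\nu$ of arbitrarily small capacity with $\limsup\Delta_N(\nu)>0$.
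\end{theorem}

\noindent\emph{Proof.}
Let $\mu_N$ be the law of $X$.

(a) Let $d_N$ be the least positive integer with $T^{d_N}\mu_N=\mu_N$. It divides $N$. The past and the future are independent at time $0$, and hence at every multiple of $d_N$. So $X$ consists of i.i.d.\ pieces of length $d_N$.

We show that $d_N\to\infty$ by a maximal correlation argument \cite{wits}. Bob's output is a degraded version of $X$ with each piece erased independently with probability $\omega^{d_N}$. Let $\chi=\pm1$ represent the first bit of $S_0$, and expand $\Ex[\chi|X_1^N]$ into orthogonal terms indexed by sets of pieces. The constant term is zero. Every other term survives the erasures with probability at most $1-\omega^{d_N}$. Hence $\Ex(\Ex[\chi|Y])^2\le1-\omega^{d_N}$. Reliability forces the left side to tend to one, so $d_N\to\infty$.

Pass to a subsequence $N_i$, with laws $\mu_i$ and periods $d_i$. Let $k_i$ be the smaller of $\lfloor\sqrt{d_i}\rfloor$ and the number of bits of $S_0$. We can arrange that
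\[
k_i>d_{i-1},\qquad\sum_ik_i/d_i\le1/(12s).
\]
The finitely many shifts of $\mu_1,\ldots,\mu_i$ are all ergodic under $T^{d_1\cdots d_i}$. By the ergodic theorem, distinct ones can be told apart from the past. So there is an event $F_i$, depending on finitely many coordinates $x_t$ with $t\le0$, that has probability at least $1-2^{-i}/d_i$ under $\mu_i$ and at most $2^{-i}/d_i$ under each of the others.

We say that detector $i$ \emph{fires} at time $t$ if $T^tx\in F_i$ and $T^{t'}x\notin F_i$ for $t-d_i<t'<t$. It then computes the most likely secret message of code $N_i$ given the codeword $x_{t-N_i+1}^t$. For $u=1,\ldots,k_i$, it \emph{marks} the time $t+us$ if the $u$-th bit of that message is one. The channel outputs one at a marked time if none of the preceding $s-1$ times is marked, and it outputs zero otherwise. This channel has the stated form, and $C(\nu)\le\sup h(Z)\le h_2(1/s)$.

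Let code $N_i$ be used, and consider the interval $(N_i,N_i+k_is]$. Detector $i$ fires at $N_i$ with probability at least $1-2^{-i}$, and its estimate is at least as reliable as Bob's. Its other firings then mark nothing in the interval. A detector $j>i$ can mark the interval only by firing at one of at most $d_j$ times, which has probability at most $2^{-j}$. The firings of a detector $j<i$ are at least $d_j$ apart, so at most $3k_is/d_j$ of them affect the interval. These detectors together place at most $3k_is\sum_jk_j/d_j\le k_i/4$ marks there.

Each such mark spoils at most one of the outputs $Z_{N_i+us}$. So, with probability tending to one, these outputs agree with the first $k_i$ bits of $S_0$ in at least three quarters of the positions. For a uniform message independent of $Z$, the probability of this event vanishes. Hence $\Delta_{N_i}(\nu)\to1$.

(b) We first show that the codes must have redundancy at ever larger scales. Let $J$ be the set of times in $[1,KN]$ left unerased by an $(\epsilon,L)$-burst channel. Under either hypothesis, there is $\epsilon>0$ such that for every $L$ the message $S_0$ can be decoded from $(J,X_J,X_{\le0})$ with vanishing error. This is immediate under the second hypothesis. Under the first, simulate Bob's channel and insert $y_0$ at the erased times. With probability tending to one there are at most $2\epsilon KN$ of them. The error probability is then at most $\omega^{-2\epsilon KN}e^{-cN}$, which vanishes for small $\epsilon$.

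Since $S_0$ is independent of $X_{\le0}$, Fano's inequality gives
\begin{equation}
I(S_0;X_J|J,X_{\le0})\ge N\Rs-o(N).\label{eq:fano}
\end{equation}

Let $\xi(x)$ be the stationary law given by the limiting frequencies of words in the past of $x$, when these limits exist. It is a shift-invariant function of $x_{\le0}$. Under the average of the $N$ shifts of $\mu_N$, it is the ergodic component of $X$. Let $H_L(\xi)$ be the entropy of $L$ consecutive symbols under $\xi$, and put
\[
r_L(\xi)=H_L(\xi)/L-h(\xi).
\]
For each $\xi$, this decreases to zero as $L\to\infty$.

A given interval of length $L$ is an unerased cell with probability $(1-\epsilon)/L$. By subadditivity and concavity of entropy,
\[
H(X_J|J,X_{\le0})\le(1-\epsilon)KN\,\Ex H_L(\xi)/L+O(L).
\]
Each time belongs to $J$ with probability $1-\epsilon$. By the chain rule (Shearer's inequality),
\begin{align*}
H(X_J|J,S_0,X_{\le0})&\ge(1-\epsilon)H(X_1^{KN}|S_0,X_{\le0})\\
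&\ge(1-\epsilon)N[K\Ex h(\xi)-\Rs-o(1)].
\end{align*}
Together with (\ref{eq:fano}), these give, for every $L$,
\[
\liminf_{N\to\infty}\Ex\,r_L(\xi)\ge\epsilon\Rs/K=:3c_1.
\]

Let $\Lambda(x)$ be the least $L$ with $r_L(\xi(x))<c_1$. As $r_L\le\log|\mathcal{X}|$, for every $L$ and all large $N$ we have
\[
\mu_N(\Lambda>L)\ge c_1/\log|\mathcal{X}|=:2c_2.
\]
On the other hand, $\Lambda$ is almost surely finite. So we can choose increasing $N_i$ and $L_i$ such that the disjoint shift-invariant sets $G_i=\{L_{i-1}<\Lambda\le L_i\}$ satisfy $\mu_{N_i}(G_i)\ge c_2$.

Let $g_i(x)$ be the most likely first bit of $S_0$ given $X=x$ under code $N_i$. On an input $x\in G_i$, the channel outputs $g_i(T^tx)$ at time $t$ with probability $\beta<1/2$, independently over $t$. In all other cases it outputs an erasure. This channel is stationary and ergodic, and $C(\nu)\le h_2(\beta)+\beta\log2$. Under code $N_i$, the output $Z_0$ is unerased with probability at least $\beta c_2$, and it is a wrong bit with vanishing probability. Hence $\liminf_i\Delta_{N_i}(\nu)\ge\beta c_2/2$.
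\qed

\begin{remark}
The convergence in (\ref{eq:strong}) cannot be uniform in $\nu$. Against any one reliable code, the last channel, with $G_i$ replaced by all inputs, gives a distance of nearly $\beta/2$ or more.
\end{remark}

\subsection{Universally attainable exponents under fading memory}
Theorem \ref{thm:conv}(b) shows that error exponents require some restriction on Eve. A qualitative one is enough.

\begin{definition}
A stationary channel $\nu$ has \emph{fading memory} if for every $\eta>0$ there are $k$ and a conditional distribution $q$ such that, for every stationary input,
\begin{equation}
\Ex[-\log q(Z_0|Z_{-k}^{-1},X_{-k}^{k})]\le h(Z|X)+\eta.\label{eq:fading}
\end{equation}
Its \emph{strong converse bound} $C^*(\nu)$ is the infimum of those $c$ for which there are distributions $P_m$ on $\mathcal{Z}^m$ with
\[
\sup_x\nu_x\bigl[\nu_x(Z_1^m)>e^{mc}P_m(Z_1^m)\bigr]\to0.
\]
\end{definition}

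Memoryless channels and channels with additive stationary ergodic noise have fading memory, and for them $C^*$ is the capacity. A channel whose outputs are conditionally independent, with laws depending continuously on $T^tx$, also has fading memory.

\begin{theorem}[Extension of \cite{hm11}]\label{thm:exp}
Fix $Q$, $\Xi$ and the rates. There is a sequence of codes of rates $(\Rs,\Rc)$ and latency $K=2$ with the following properties.

(i) For every memoryless $W:\mathcal{X}\to\mathcal{Y}\times\mathcal{Z}$, the error exponents are at least $F^{\mathcal{Y}}(W)$ and $F^{\mathcal{Z}}(W)$, and the exponent of $I(S_0;Z,E,S_{<0})$ is at least
\begin{equation}
\sup_{0<\rho<1}[\rho(\Rp-\Rs)-\phi(\rho)].\label{eq:hm}
\end{equation}
Here $\overline{W}$ is the channel from $V$ to $Z$, and
\begin{align*}
\phi(\rho)&=\log\sum_{u,z}Q(u)\Theta(u,z)^{1-\rho},\\
\Theta(u,z)&=\sum_vQ(v|u)\overline{W}(z|v)^{1/(1-\rho)}.
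\end{align*}

(ii) For every $\nu$ with fading memory and finite output alphabet, (\ref{eq:equiv}) and (\ref{eq:strong}) hold, where now $I_\nu=I(V;Z|U)$ if $\nu$ is memoryless, and $I_\nu=C^*(\nu)$ otherwise.
\end{theorem}

\noindent\emph{Proof.}
\emph{The codes.}
Let $N=n=m+1$. A frame consists of a codeword of Theorem \ref{thm:ks} of length $m$, passed through $\Xi$, followed by one pilot symbol. The pilots run cyclically through $\mathcal{X}$ from a uniform starting point. Let $\Omega_n$ be the set of private messages, of $\lceil n\Rp/\log2\rceil$ bits, and let $M=2^{\lceil n\Rs/\log2\rceil}$.

Alice draws $d$ uniformly from $\{0,\ldots,n-1\}$ and starts frame $j$ at time $jn+d+1$. Its common message is $E_j$, and its private message $B_j$ is uniform on $f_d^{-1}(S_j)$. The maps $f_i$ come from Proposition \ref{prop:pa}, with a list $\Pi_n$ that has two parts.

The first part contains the uniform distributions on the nonempty sets of all $b$ for which $(u(e),v(b,e),z)$ has a given joint type, for all $e$ and $z\in\mathcal{Z}^m$.

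For the second part, enumerate all $q$ of the form in (\ref{eq:fading}) with positive rational entries, over all $k$ and all finite output alphabets. Each $q$ defines a \emph{reference channel} for a frame. Its output is drawn from $q$ at positions $k+1,\ldots,m-k$ and is uniform at the other $2k+1$ positions. We include the posterior of $b$ given $(e,z_1^m)$ under the reference channel, for all $(e,z_1^m)$ and for those of the first $n$ choices of $q$ that have at most $n$ output letters. Then $|\Pi_n|=e^{O(n\log n)}$.

\emph{Memoryless channels.}
If a receiver's channel has identical rows, its exponent is zero. Otherwise the receiver finds $d$ almost surely from its past. Indeed, the outputs in a residue class modulo $n$ are i.i.d., except in the class of the pilots, where their distribution is periodic and not constant. So the error exponents are those of Theorem \ref{thm:ks}.

Given $d$, the other frames are independent of the messages and the codeword of frame $0$. Give Eve $d$ and the joint type of that codeword with her output. Her posterior for $B_0$ is then uniform on a set $A$ from the first part of the list. By Proposition \ref{prop:pa}(a), the leaked information is at most $n^6\,\Ex\min\{1,M/|A|\}$.

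For a joint type $Q\times\tilde W$, put $\tilde D=D(\tilde W\|\overline{W}|Q)$, and let $\tilde H$ and $\tilde I=\tilde I(V;Z|U)$ be computed under this type. The type has probability at most $e^{-m\tilde D}$. For each $e$, at most $e^{m\tilde H(Z|U)}$ outputs are compatible with it, and each has likelihood $e^{-m(\tilde D+\tilde H(Z|UV))}$ under every $b\in A$. So the type contributes at most $(M/|\Omega_n|)e^{m(\tilde I-\tilde D)}$ to $\Ex[M/|A|]$. There are polynomially many types, and thus the exponent is at least
\[
\min_{\tilde W}\bigl\{\tilde D+[\Rp-\Rs-\tilde I]_+\bigr\}.
\]

To compare this with (\ref{eq:hm}), apply Jensen's inequality under $\tilde P=Q\times\tilde W$:
\begin{align*}
(1-\rho)\,\Ex\log\frac{Q(V|U)\overline{W}(Z|V)^{1/(1-\rho)}}{\Theta(U,Z)\tilde P(V|U,Z)}&\le0,\\
\Ex\log\frac{\Theta(U,Z)^{1-\rho}}{\tilde P(Z|U)}&\le\phi(\rho).
\end{align*}
The sum of the two is $\rho\tilde I-\tilde D\le\phi(\rho)$. With $[a]_+\ge\rho a$, this proves (i).

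\emph{Channels with fading memory.}
By stationarity of $\nu$, (\ref{eq:seed1}) and (\ref{eq:seed2}) hold with $\mathbf{B}=B_0$ and $\cG_0=\sigma(B_{<0},E,Z)$. So we may set $d=0$ and verify (\ref{eq:A1}) and (\ref{eq:A2}).

Given $\eta$, take $q$ satisfying (\ref{eq:fading}). After a small perturbation of a $q$ that works for $\eta/2$, we may assume that its entries are positive and rational. Let $\pi$ be the reference posterior given $(E_0,Z_1^m)$. It lies in $\Pi_n$ for large $n$.

The expected divergence of the law of $Z_t$ given $(Z_{<t},X)$ from $q$ is nonnegative. Its average over a frame is at most $\eta$, by (\ref{eq:fading}) for the average of the $n$ shifts of the input law. Hence, over $J$ frames, the true joint law has divergence at most
\[
J[n\eta+(2k+1)\log|\mathcal{Z}|]
\]
from the law with the same input and the reference channel in each frame. Under the latter, the frames of $(B,E,Z)$ are independent. By data processing and the chain rule, the same bound holds for
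\[
J\,\Ex[-\log\pi(B_0)]-H(B_0^{J-1}|E_0^{J-1},Z_1^{Jn}).
\]
Divide by $J$, let $J\to\infty$, and use (\ref{eq:pinsker}). This gives $\Ex\log[p(B_0)/\pi(B_0)]\le n\eta+O(1)$, which proves (\ref{eq:A2}) because $\eta$ is arbitrary.

Let $p'$ be the true posterior of $B_0$ given $(E_0,Z_1^m)$, so that
\[
p'(B_0)=\frac{\Pr[Z_1^m|B_0,E_0]}{|\Omega_n|\Pr[Z_1^m|E_0]}.
\]
Fix $\beta>0$. By Markov's inequality, with probability at least $1-2e^{-\beta n}$,
\begin{align*}
\Pr[Z_1^m|B_0,E_0]&\le e^{\beta n}\nu_X(Z_1^m),\\
\Pr[Z_1^m|E_0]&\ge e^{-\beta n}P_m(Z_1^m).
\end{align*}
So $p'$ satisfies (\ref{eq:A1}) for every $r<\Rp-C^*(\nu)$. If $\nu$ is memoryless, we replace $P_m$ by $\prod_tP_{Z|U}(z_t|u_t(E_0))$ and apply Chebyshev's inequality to $\sum_t\log[\overline{W}(Z_t|v_t)/P_{Z|U}(Z_t|u_t)]$. This gives the same for every $r<\Rp-I(V;Z|U)$.

Finally, $\Ex\log[p/p']\le\Ex\log[p/\pi]$, because $\pi$ is a function of $(E_0,Z_1^m)$. So $\Ex\log[p/p']=o(n)$, and Markov's inequality transfers (\ref{eq:A1}) from $p'$ to $p$ for the same range of $r$. Proposition \ref{prop:pa}(b) now proves (ii).
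\qed

\begin{remark}
Block codes cannot replace the delayed codes in Theorem \ref{thm:exp}, because the channel of Theorem \ref{thm:conv}(a) has fading memory and $C^*(\nu)\le h_2(1/s)$. For the bound on $C^*$, take $P_m$ uniform on the possible output words. For fading memory, keep only the first $i$ detectors. The resulting output depends on finitely many inputs. Under any stationary input, it differs from $Z_0$ with probability at most $\beta_i=s\sum_{j>i}k_j/d_j$. The $q$ that gives it probability $1-\beta_i$ satisfies (\ref{eq:fading}) with $\eta=h_2(\beta_i)$, which tends to zero.
\end{remark}

\section{Conclusion}\label{sec4}
For uniform messages sent continuously over a memoryless channel, stationarity, ergodicity and a bound on capacity are all that Alice and Bob need to know about Eve's channel, and they then attain the secrecy rate $[C_B-C_E]_+$. Over a noisy channel, the price of this universality is that they must give up block coding and a positive error exponent. Under fading memory and a strong converse bound, a random delay suffices and the exponents of \cite{hm11} survive.

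Several questions remain. Our hash functions are chosen at random, and we have not given efficient ones. We have not determined the fastest subexponential decay of the error probability that Theorem \ref{thm:main} allows. Our proofs also use uniformity of the messages and a transmission with no beginning, and we have not shown how far these assumptions can be relaxed.

\end{document}
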